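# Global Identifiability of Latent Space Network Models on Nil, Sol and $\widetilde{\mathrm{SL}}(2,\mathbb R)$: Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent distance model the law of a network determines the distances between its nodes, up to the intercept and slope of the link. In Nil, Sol and $\widetilde{\mathrm{SL}}(2,\mathbb R)$ these distances need not determine the positions. Papamichalis and Ruane recently proved generic local identifiability in these spaces, conditional on a full-rank configuration that they certified in Nil. We settle the global problem. Almost every parameter is determined up to isometry, against all alternatives, exactly when the network has more dyads than the model has parameters. The threshold is six nodes in Nil and $\widetilde{\mathrm{SL}}(2,\mathbb R)$ when the link is known. It is seven in every other case, even with both intercept and slope unknown. From eight nodes the law also determines the geometry among Thurston's eight. The proofs combine the eikonal equation with the transcendence of the distance function, and use no numerical computation.

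## 1 Introduction

A latent space model assigns a position to every node and makes ties less likely between distant positions (Hoff et al., 2002). Fitted positions are then plotted, clustered and interpreted. In constant curvature this is justified by the congruence theorem: labelled configurations with equal distances differ by an isometry.

Networks have also been embedded in the anisotropic spaces Nil, Sol and $\widetilde{\mathrm{SL}}(2,\mathbb R)$ (Celińska-Kopczyńska and Kopczyński, 2024), where the congruence theorem fails already for two points. A non-singular Fisher information excludes other explanations near a fit. It leaves open that a remote configuration, with another intercept or slope, or in another geometry, gives exactly the same tie probabilities.

The closest work is Papamichalis and Ruane (2026), cited below as PR. Their Theorem 4 gives local identifiability on a connected set of configurations, provided that one configuration in the set has full rank. They certify this hypothesis in Nil from six nodes, check it in floating point in the other two spaces, and leave remote alternatives open. Adrian-Himmelmann (2026) develops local rigidity on general Riemannian manifolds. Generic global rigidity is well understood for Euclidean distances (Hendrickson, 1992; Connelly, 2005; Gortler et al., 2010; Tanigawa, 2015) and has been studied for other polynomial measurements (Cruickshank et al., 2023; Sugiyama and Tanigawa, 2024). That theory uses algebraic equations, whereas the distances considered here are transcendental.

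Our proof has two parts. When one node can be spared, we move it while the others stay fixed. Six eikonal equations then force any alternative to come from an isometry. This joins the vertex-redundancy idea of Tanigawa (2015) to the recovery of a metric from distance functions, familiar in inverse problems (Katchalov et al., 2001). At the threshold there is usually no node to spare. There we start from Connelly's (2005) observation that generic configurations with equal distances have equal stresses. We pair a stress with the transcendental parts of the distances, much as the Dehn invariant pairs lengths with angles. The differential-algebraic method of Ax (1971), and in Sol a Picard–Fuchs equation used in the manner of Manin (1963), then match the two configurations dyad by dyad.

Theorem 1 is the main result: it gives the exact threshold for generic global identifiability in each geometry and for each treatment of the link. Theorem 2 identifies the geometry. Proposition 1, a step in both proofs, supplies the rank hypothesis of PR.

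## 2 The geometries and their distances

Throughout, $\mathcal M$ is Nil, Sol or $\widetilde{\mathrm{SL}}=\widetilde{\mathrm{SL}}(2,\mathbb R)$, with distance $d$ and base point $o$. The normalisations and the facts recalled here are those of PR (Section 2 and Supplement S1).

**The twisted bundles.** Let $B_K$ be the plane $\mathbb C$ for $K=0$ and the Poincaré disc for $K=-1$, with polar coordinates $(\rho,\phi)$. Nil and $\widetilde{\mathrm{SL}}$ are $B_K\times\mathbb R$, with points $(w,\zeta)$ and metric $ds^2_{B_K}+(d\zeta-A_K)^2$. Here $A_0=\frac12\rho^2d\phi$ and $A_{-1}=(\cosh\rho-1)d\phi$. The isometry group has dimension four and preserves orientation. The *relative position* of two points consists of their base distance $\rho_{ij}$ and their vertical offset
$$v_{ij}=\zeta_j-\zeta_i-\tfrac12\operatorname{Im}(\bar w_iw_j)\quad(\mathrm{Nil}),\qquad v_{ij}=\zeta_j-\zeta_i+2\arg(1-\bar w_iw_j)\quad(\widetilde{\mathrm{SL}}).$$
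Around every triangle,
$$v_{ij}+v_{jl}+v_{li}=-\operatorname{Area}(w_i,w_j,w_l).\tag{1}$$

**Sol.** This is $\mathbb R^3$ with metric $e^{2t}dx^2+e^{-2t}dy^2+dt^2$ and group law $(x,y,t)(x',y',t')=(x+e^{-t}x',\,y+e^ty',\,t+t')$. The isometry group has dimension three. The stabiliser $D_4$ of $o$ is generated by the sign changes of $x$ and $y$ and by $(x,y,t)\mapsto(y,x,-t)$. The relative position of $z_i$ and $z_j$ is $z_i^{-1}z_j$.

In each geometry $d$ is a function of the relative position.

**Lemma 1 (Regularity).** *The distance is real-analytic where $\rho>0$ in the bundles and where $t\neq0$ in Sol. In the bundles, $\partial_vd$ has the sign of $v$.*

## 3 The model

For $Z=(z_1,\dots,z_N)\in\mathcal M^N$ with $N\ge2$, ties are independent with log-odds
$$\eta_{ij}=\alpha-\beta\,d(z_i,z_j),\qquad i<j,\quad \beta>0.$$
Let $k$ count the unknown link parameters:

- $k=0$ if $\alpha$ and $\beta$ are known;
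- $k=1$ if only $\alpha$ is unknown;
- $k=2$ if both are unknown.

PR's Theorem 4 concerns $k\le1$. The numbers of dyads and of parameters are
$$n=\binom N2,\qquad m=3N-\dim\operatorname{Isom}(\mathcal M)+k .$$
Two parameters are *congruent* if they have the same $(\alpha,\beta)$ and their configurations differ by an isometry. A parameter is *globally identified* if every parameter with the same law, degenerate or not, is congruent to it.

Following PR, we fix a gauge. Let $\Theta$ be the $m$-dimensional manifold of parameters with $z_1=o$ and, in the bundles, $w_2$ real. It meets every congruence class, and almost every class finitely often. Let $\Phi:\Theta\to\mathbb R^n$ be the log-odds map and $J=d\Phi$. A *stress* is a vector $\omega$ with $\omega^{\mathsf T}J=0$.

The map $\Phi$ is analytic on the following connected open set $\Theta^\circ$.

- In the bundles, $\Theta^\circ$ is defined by $w_2>0$ and distinct base points.
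- In Sol, it consists of the configurations with distinct heights, together with the configurations of distinct points in a small ball about $o$. Each ordering of the heights defines a convex set that meets the connected set of small configurations.

Almost every parameter is congruent to one in $\Theta^\circ$.

## 4 Global identifiability of the latent coordinates

### 4.1 The rank of the log-odds map

**Proposition 1 (Generic rank).** *Outside a proper analytic subset of $\Theta^\circ$, the rank of $J$ is $\min(m,n)$. If $n>m$, it remains $m$ after any one row is deleted. If $n\ge m+2$, it remains $m$ after any two rows are deleted.*

The proof (Supplement S2) shows that the entries of one row satisfy no linear relation over the field generated by the other rows. In particular, the Fisher information is generically non-singular whenever $n\ge m$.

### 4.2 The thresholds

**Theorem 1 (Generic global identifiability).** *Let $\mathcal M\in\{\mathrm{Nil},\widetilde{\mathrm{SL}},\mathrm{Sol}\}$ and $k\in\{0,1,2\}$.*

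1. *If $n>m$, almost every parameter is globally identified.*
2. *If $n=m$, there is a non-empty open set of parameters that are not globally identified. In Sol, almost no parameter is globally identified.*
3. *If $n<m$, almost no parameter is globally identified.*

*Thus almost every parameter is globally identified if and only if $N$ is at least the number in the table.*

| | link known | $\alpha$ unknown | $\alpha,\beta$ unknown |
|---|---|---|---|
| Nil, $\widetilde{\mathrm{SL}}$ | 6 | 7 | 7 |
| Sol | 7 | 7 | 7 |

For fixed $k$, whether a parameter is identified depends only on $Z$. Part 1 therefore holds with probability one for positions drawn from any density, including the wrapped Normal laws of PR.

Part 2 concerns six nodes, either in Sol with known link or in a bundle with unknown intercept. In these cases local identification holds and global identification fails. In the bundles the alternative is a perturbed mirror image of a small configuration.

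PR (Supplement S3) report remote solutions of the distance equations in $\widetilde{\mathrm{SL}}$ at six and seven nodes, using tabulated distances and a positive tolerance. By part 1, such solutions are almost surely not exact for the true distance.

### 4.3 Identifying the geometry

**Theorem 2 (The law determines the geometry).** *Let $\mathcal M'\ne\mathcal M$ be any of the eight Thurston geometries, with the same link parameters known or unknown as in $\mathcal M$. Suppose that $N\ge8$, or that $N=7$ and either $k=0$ or $\mathcal M=\mathrm{Sol}$. Then for almost every parameter in $\mathcal M$, no parameter in $\mathcal M'$ gives the same law.*

The proof (Supplement S3) uses only Proposition 1 and the eikonal argument. For $k=2$ the competitor may have any curvature scale, because rescaling its metric only changes the slope.

## 5 Conclusion

In the three anisotropic geometries, one surplus dyad is necessary and sufficient for generic global identification. Seven nodes always determine the positions, intercept and slope, and eight also determine the space.

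These results concern the law of the network and give no rate of estimation. They are compatible with PR's finding that the geometry is hard to detect from one small network. We have not decided whether seven nodes separate a twisted bundle from all other geometries when the link is unknown.

## References

- Adrian-Himmelmann, M. (2026). Intrinsic rigidity of bar-and-joint frameworks on Riemannian manifolds. arXiv:2610.17004.
- Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93, 252–268.
- Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 5–42.
- Celińska-Kopczyńska, D. and Kopczyński, E. (2024). Modelling brain connectomes networks: Solv is a worthy competitor to hyperbolic geometry! Preprint.
- Coiculescu, M. P. and Schwartz, R. E. (2022). The spheres of Sol. *Geom. Topol.* 26; arXiv:1911.04003.
- Connelly, R. (2005). Generic global rigidity. *Discrete Comput. Geom.* 33, 549–563.
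- Cruickshank, J., Mohammadi, F., Nixon, A. and Tanigawa, S. (2023). Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990.
- Gortler, S., Healy, A. and Thurston, D. (2010). Characterizing generic global rigidity. *Amer. J. Math.* 132, 897–939.
- Hendrickson, B. (1992). Conditions for unique graph realizations. *SIAM J. Comput.* 21, 65–84.
- Hoff, P., Raftery, A. and Handcock, M. (2002). Latent space approaches to social network analysis. *J. Amer. Statist. Assoc.* 97, 1090–1098.
- Katchalov, A., Kurylev, Y. and Lassas, M. (2001). *Inverse Boundary Spectral Problems*. Chapman & Hall/CRC.
- Kobayashi, S. and Nomizu, K. (1963). *Foundations of Differential Geometry*, Vol. I. Interscience.
- Manin, Yu. I. (1963). Rational points of algebraic curves over function fields. *Izv. Akad. Nauk SSSR Ser. Mat.* 27, 1395–1440.
- Papamichalis, M. and Ruane, R. (2026). Identifiability of latent space network models on anisotropic Thurston geometries. arXiv:2609.09236.
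- Rosenlicht, M. (1976). On Liouville's theory of elementary functions. *Pacific J. Math.* 65, 485–492.
- Sugiyama, T. and Tanigawa, S. (2024). Generic global rigidity in $\ell_p$-space and the identifiability of the $p$-Cayley–Menger varieties. arXiv:2402.18190.
- Tamm, M. (1981). Subanalytic sets in the calculus of variation. *Acta Math.* 146, 167–199.
- Tanigawa, S. (2015). Sufficient conditions for the global rigidity of graphs. *J. Combin. Theory Ser. B* 113; arXiv:1403.3742.

# Supplementary Material

## S1 Geometric details

*Proof of Lemma 1.* In Sol the cut locus of $o$ lies in the plane $t=0$ (Coiculescu and Schwartz, 2022, Theorem 1.2), which gives the claim.

In a bundle, a unit-speed geodesic has constant vertical speed $c$ and projects to a curve of constant geodesic curvature $c/\sqrt{1-c^2}$ (PR, Supplement S4). If the geodesic has length $d$, the total curvature of the projection is $s=cd$. Moreover $v=s+\mathcal A$, where $\mathcal A$ is the signed area between the projection and its chord.

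After a full turn the geodesic meets its rotated copies, so a minimiser with $\rho>0$ makes less than a full turn. The arcs of this kind joining two given base points are nested circular arcs in the coordinate $w$. They depend analytically on their signed angle $\varphi$ with the chord, and $\mathcal A$ increases with $\varphi$.

Gauss–Bonnet gives $s=2\varphi-K\mathcal A$. Hence $v=2\varphi+(1-K)\mathcal A$ has derivative at least $2$ in $\varphi$. So $\varphi$ and $d$ are analytic in $(\rho,v)$, and $\partial_vd=c$ has the sign of $v$. ∎

**Momenta.** In the bundles put $b=\partial_\rho d$, $c=\partial_vd$ and $s=cd$. Put $T=\rho/2$ in Nil and $T=\tanh(\rho/2)$ in $\widetilde{\mathrm{SL}}$. The eikonal equation is
$$b^2+(1+T^2)c^2=1.\tag{2}$$
In $\widetilde{\mathrm{SL}}$ also put $\lambda=\sqrt{1-2c^2}$ and $\ell=\lambda d$, so that $d^2=\ell^2+2s^2$.

In Sol put $(p,q,r)=(\partial_xd,\partial_yd,\partial_td)$ and $\kappa=4p^2q^2$. The momenta $p$, $q$ and $r-xp+yq$ are conserved, so unit speed at the two ends of the geodesic gives
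$$e^{-2t}p^2+e^{2t}q^2+r^2=1,\qquad p^2+q^2+(r-xp+yq)^2=1.\tag{3}$$

Dyads are denoted $e,f,g$, and a subscript $e$ means evaluation at that dyad. We attach to $e$ a complex vector space $\mathcal H_e$ of germs of functions.

- In Nil, $\mathcal H_e$ is spanned by $(1-c_e^2)/c_e$.
- In $\widetilde{\mathrm{SL}}$, it is spanned by $c_e$ and $\lambda_e$.
- In Sol, it consists of the functions $h(\kappa_e)$ with
$$\mathcal Lh:=\kappa(1-\kappa)\ddot h+(1-\kappa)\dot h+\tfrac1{16}h=0 .$$

**Continuation.** Let $\Delta$ be a small complex polydisc about $o$ such that $d^2$ is holomorphic on $\Delta\times\Delta$. Let $\mathcal R$ be the field of meromorphic functions of $Z\in\Delta^N$ and of the unknown link parameters. It contains $d_e^2$, $\ell_e^2$ and $\kappa_e$. We regard functions on $\Theta^\circ$ as invariant functions of $Z$. Since $\Theta^\circ$ is connected, identities between them can be continued to $\Delta^N$. All loops below can be chosen to avoid a given proper analytic subset.

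**Lemma 2 (Loops near a collision).**

1. *There is a loop, moving only a prescribed endpoint of $e$, along which $d_e$ changes sign and every other $d_f$ is preserved. The same holds for the functions $\ell_e$.*
2. *In Sol, fix finitely many functions algebraic over $\mathcal R$. Suppose that a subspace $V\subset\bigoplus_e\mathcal H_e$ is invariant along all loops that preserve these functions. Then $V$ is the sum of some of the $\mathcal H_e$.*

*Proof.* For $e=\{i,j\}$ write $z_j=\exp_{z_i}u$, using an orthonormal frame with vertical third vector (the left-invariant coordinate frame in Sol). Then
$$d_e^2=u\cdot u,\qquad \ell_e^2=u_1^2+u_2^2-u_3^2,\qquad\kappa_e=4u_1^2u_2^2/(u\cdot u)^2 .$$
Put the other nodes in general position. A loop in $u\in\mathbb C^3$, once scaled to be small, has trivial effect on all other dyads. This proves part 1.

On the conic $u_3=0$, $u\cdot u=\varepsilon^2$, the function $\kappa_e$ is a finite covering over $\mathbb C\setminus\{0,1\}$. So a finite-index subgroup of the monodromy group of $\mathcal L$ is realised on $\mathcal H_e$ alone. This remains true for the loops that preserve the given functions, since those form a subgroup of finite index.

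The operator $\mathcal L$ is hypergeometric with parameters $(-\frac14,\frac14;1)$. It is irreducible, and its monodromy at $0$ is a non-trivial unipotent. The monodromy group therefore contains two unipotents with different fixed lines, and so does every finite-index subgroup. Such a subgroup acts irreducibly.

If a vector of $V$ has a non-zero component in $\mathcal H_e$, subtracting it from a suitable continuation gives a non-zero vector of $V\cap\mathcal H_e$. Hence $\mathcal H_e\subset V$. ∎

## S2 The transcendental part of the distance

As coordinates on $\mathcal M$ we use $(\operatorname{Re}w,\operatorname{Im}w,\zeta)$ in Nil, $(\operatorname{Re}w,\operatorname{Im}w,e^{\mathrm i\zeta})$ in $\widetilde{\mathrm{SL}}$, and $(x,y,e^t)$ in Sol. With the unknown link parameters they give coordinates $\theta=(\theta_1,\dots,\theta_m)$ on $\Theta$. The relative positions, written as $(\rho,v)$, $(e^\rho,e^{\mathrm iv})$ and $(x,y,e^t)$ respectively, are algebraic functions of $\theta$.

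Let $\mathcal K$ be the field of complex meromorphic germs at a general point of $\Theta^\circ$. Let $\delta:\mathcal K\to\Omega$ be the universal derivation into the Kähler differentials of $\mathcal K$ over $\mathbb C$. We use two standard facts about a subfield $A\supset\mathbb C$:

- $\delta F$ lies in the $\mathcal K$-span of $\delta A$ exactly when $F$ is algebraic over $A$;
- the $\mathcal K$-linear relations among elements of $\Omega_{A/\mathbb C}$ are generated by relations over $A$.

A vector field $X$ acts on $\Omega$ by $L_X(F\,\delta G)=(XF)\,\delta G+F\,\delta(XG)$. Call a form *flat* if every $L_X$ kills it. Flat forms that are independent over $\mathbb C$ are independent over $\mathcal K$, as one sees by differentiating a shortest relation with one coefficient equal to $1$.

For a holomorphic function $F$ of germs $u_1,\dots,u_r$, define its *defect*
$$[F]=\delta(F(u))-\sum_a(\partial_aF)(u)\,\delta u_a .$$
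The defect obeys the sum, product and chain rules. It vanishes for algebraic $F$, and so is unchanged by algebraic substitutions. Direct differentiation gives
$$L_X[F]=\sum_a(Xu_a)\,[\partial_aF].\tag{4}$$
If $e^y$ is algebraic in $u$, then $[y]$ equals $\vartheta(y):=\delta y-e^{-y}\delta e^y$, which is flat. Defects map to zero among ordinary differentials, so the $\delta\theta_a$ remain independent modulo all defects.

**Lemma 3 (Ax).** *If holomorphic germs $y_a$ are linearly independent over $\mathbb Q$ modulo constants, the forms $\vartheta(y_a)$ are linearly independent over $\mathcal K$.*

*Proof.* By flatness, it suffices to exclude a relation with constant coefficients. Expand the coefficients as integer combinations of $\mathbb Q$-independent numbers $c_j$. The relation becomes $\sum c_j\,\delta U_j/U_j+\delta Y=0$, where the $U_j$ are monomials in the $e^{y_a}$, not all trivial. By Rosenlicht (1976, Proposition 4), such a relation forces every $U_j$ to be algebraic over $\mathbb C$, hence constant. This contradicts the hypothesis. ∎

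Put $\nu_e=[d_e]$, where $d_e$ is regarded as a function of $\theta$.

**Lemma 4 (Structure of the defects).** *For a basis $(h_{e,a})_a$ of $\mathcal H_e$ we have $\nu_e=\sum_ah_{e,a}\,\epsilon_{e,a}$ with flat forms $\epsilon_{e,a}$. These forms, taken over all $e$ and $a$, are linearly independent. In the bundles,*
$$\nu=\frac{1-c^2}{2\mathrm ic}\,\vartheta(\mathrm is)\quad(\mathrm{Nil}),\qquad\nu=\lambda\,\vartheta(\ell)-2\mathrm ic\,\vartheta(\mathrm is)\quad(\widetilde{\mathrm{SL}}).\tag{5}$$
*In Nil, moreover,*
$$d=\frac{2cv+\rho b}{1+c^2}.\tag{6}$$

*Proof.* The formulas are identities in finitely generated fields of analytic functions. By continuation it suffices to verify them on one open set.

*Bundles.* Take geodesics along which $\rho$ increases, and regard $b$ as the function of $(\rho,c)$ given by (2). Then $\dot\rho=b$ and $\dot v=(1+T^2)c$. Therefore
$$d=\int_0^\rho\frac{d\rho}{b}=S(\rho,v,c),\qquad S:=cv+\int_0^\rho b\,d\rho,\qquad\partial_cS=0 .$$
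The last equation gives $\nu=[S]$. Let $\varphi=\arcsin(cT/\sqrt{1-c^2})$, so that $\partial_\rho\varphi=c\,\partial_\rho T/b$.

In Nil, integration gives $s=2\varphi$ and $S=cv+Tb+(1-c^2)s/(2c)$. This proves (6) and the first formula of (5).

In $\widetilde{\mathrm{SL}}$, the function $2\operatorname{artanh}(\lambda T/b)$ has $\rho$-derivative $\lambda/b$, so it equals $\ell$ on the geodesic. Also $\lambda^2/b+2c\,\partial_\rho\varphi=b$. Hence $S=\lambda\ell+2c(v/2+\varphi)$, and $s=v/2+\varphi$. Both $e^\ell$ and $e^{\mathrm is}$ are algebraic in $(e^\rho,e^{\mathrm iv},c)$, which gives the second formula of (5).

For independence, apply Lemma 3. In a constant rational combination of the $\ell_e$ and $\mathrm is_e$, the $\ell_e$ cannot occur, by Lemma 2(1). If $s_{ij}$ occurred, differentiating in both $z_i$ and $z_j$ would show that $s(z,z')$ is locally a function of $z$ plus a function of $z'$. Since $s$ is analytic near the diagonal and vanishes on it, $s$ would sum to zero around small triangles. But by (1) the three offsets around a small triangle can all be positive, and $s$ has the sign of $v$.

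*Sol.* Take geodesics along which $t$ increases. In the same way,
$$d=px+qy+I(\kappa,q^2,q^2e^{2t}),\qquad I(\kappa,w_0,w_1)=\int_{w_0}^{w_1}R\,\frac{dw}{2w},\qquad R=\sqrt{1-w-\frac{\kappa}{4w}},$$
and this expression is stationary in $(p,q)$. So $\nu=[I]$. Differentiation shows that
$$\mathcal LR=w\,\partial_w\frac{4-3\kappa-4w^2}{32\,wR}.$$
Thus $\mathcal LI$ is algebraic, as are $\partial_{w_0}I$ and $\partial_{w_1}I$. Put $\nu^1=[\partial_\kappa I]$. By (4),
$$L_X\nu=(X\kappa)\,\nu^1,\qquad L_X\nu^1=-(X\kappa)\,\frac{(1-\kappa)\nu^1+\nu/16}{\kappa(1-\kappa)} .$$
For a basis $h_1,h_2$ of solutions of $\mathcal L$, define $\epsilon_1,\epsilon_2$ by $\nu=\sum h_a\epsilon_a$ and $\nu^1=\sum\dot h_a\epsilon_a$. The last display says that they are flat.

Let $A$ be the field generated by $\theta$, the $d_e$ and all their derivatives. It is algebraic over $\mathcal R$. Let $W\subset\mathcal K^{2n}$ be the space of values $(\chi\nu_e,\chi\nu_e^1)_e$ of $\mathcal K$-linear functionals $\chi$ on $\Omega$. These forms lie in $\Omega_{A/\mathbb C}$, so $W$ is cut out by equations over $A$. Let
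$$V=\Big\{(h_e)\in\bigoplus\mathcal H_e:\ (h_e,\dot h_e)_e\in W\Big\}.$$
Functionals with constant values on the $\epsilon_{e,a}$ show that the vectors from $V$ span $W$. By Lemma 2(2), $V$ is a sum of spaces $\mathcal H_e$.

If some $\mathcal H_e$ were missing, then $\nu_e=0$ and $d$ would be algebraic in $(x,y,e^t)$. This is false, because $d^2=t^2$ on the vertical axis. So $\dim W=2n$, which is the required independence. ∎

Call a $\mathcal K$-linear functional $\chi$ on $\Omega$ *constant* if it takes values in $\mathbb C$ on the flat forms under discussion. By Lemma 4, a constant functional has $\chi(\nu_e)\in\mathcal H_e$, and these values can be prescribed arbitrarily.

Let $L_e\subset\mathcal K$ consist of the germs algebraic over the field generated by $\theta$ and by the $d_f$ with $f\ne e$, together with all their derivatives.

**Lemma 5 (Independence of one dyad).** *The following functions of dyad $e$ are linearly independent over $L_e$:*

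- *in Nil, $1,\ d,\ b,\ c,\ (1-c^2)/c$;*
- *in $\widetilde{\mathrm{SL}}$, $1,\ d,\ b,\ c,\ \lambda$;*
- *in Sol, $1,\ d,\ p,\ q,\ r$.*

*In Nil, $c_e$ is transcendental over $L_e$. In $\widetilde{\mathrm{SL}}$, $c_e$ and $d_e$ are algebraically independent over $L_e$.*

*Proof.* Given $h\in\mathcal H_e$, choose a constant $\chi$ with $\chi(\nu_e)=h$ that kills the $\delta\theta_a$ and the $\nu_f$ for $f\neq e$. By (4), the derivation $\xi=\chi\circ\delta$ kills $L_e$. It sends $d_e$ to $h$, and each derivative of $d_e$ to the same derivative of $h$.

*Nil.* We have $\xi c=\partial_vh\ne0$, so $(b,c)$ is a generic point over $L_e$ of the smooth conic (2). On this conic, $(1-c^2)/c$ is the only listed function with a pole over $c=0$. By (6), $d$ is the only one with a pole over $c=\mathrm i$. Finally, $1,b,c$ are independent on a smooth conic.

*$\widetilde{\mathrm{SL}}$.* The two choices $h=c$ and $h=\lambda$ give linearly independent vectors $(\xi d,\xi c)=(h,\partial_vh)$. So $c$ and $d$ are algebraically independent. The functions $b$ and $\lambda$ are independent square roots over $L_e(c)$, because $1+T^2\neq2$. The claim follows.

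*Sol.* Suppose that $a_0+a_1d+Xd=0$, where $a_0$, $a_1$ and the coefficients of $X$ in $\partial_x,\partial_y,\partial_t$ lie in $L_e$. Applying $\xi$ gives $a_1h+\dot h\,X\kappa=0$ for all solutions $h$. The Wronskian is non-zero, so $a_1=0$.

The pencil of the two projective quadrics (3) has eigenvalue $1$, together with the eigenvalues of the pencil of their parts in $(p,q,r)$. The latter are generically distinct, being $e^{-2t},e^{2t},1$ at $x=y=0$. They generically differ from $1$: at $y=0$ the two parts differ by
$$(1-e^{-2t}+x^2)p^2+(1-e^{2t})q^2-2xpr,$$
which is non-degenerate. Hence (3) is a smooth irreducible quartic curve contained in no plane. A non-trivial relation $a_0+Xd=0$ would therefore put $p,q,r$ in $L_e$. Then $\xi$ would kill them and every $h\in\mathcal H_e$ would be constant, which is false. ∎

*Proof of Proposition 1.* Suppose that the generic rank is less than $n$. Then some row is spanned by the others. Since $\Theta^\circ$ is connected and the nodes play symmetric roles, every row is.

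Fix $e$. The kernel of $J$ equals that of $J$ without row $e$, so it has a basis over $L_e$. Apply row $e$ to a basis vector and use Lemma 5. The vector fixes $\alpha$, $\beta$ and the relative position of $e$ to first order. As $e$ was arbitrary, the kernel fixes all relative positions, and so it is zero. The rank is therefore $m$, and the second claim has also been proved.

For the third claim, call two dyads equivalent if the corresponding coordinates are proportional on the space of stresses. This relation is invariant under $S_N$, which acts primitively on pairs for $N\ge5$. There is more than one class, because the space has dimension at least two. So all classes are singletons, and no non-zero combination of two coordinates vanishes on all stresses. This is the claim. ∎

**Lemma 6 (Stresses detect the spaces $\mathcal H_e$).** *Let $E$ be the set of all dyads, with $n>m$, or of all dyads but one, with $n\ge m+2$. Let $h_e\in\mathcal H_e$, and suppose that $\sum_{e\in E}\omega_eh_e=0$ for every stress supported in $E$. Then in Nil and Sol, $h_e=0$ for all $e\in E$. In $\widetilde{\mathrm{SL}}$ there are constants $a_i$ with $h_{ij}=(a_j-a_i)c_{ij}$ on $E$.*

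*Proof.* By Proposition 1, each row in $E$ is spanned by the other rows in $E$. In Sol the solutions $(h_e)$ form a sum of spaces $\mathcal H_e$, by Lemma 2(2). No such space can occur, since every $e\in E$ carries a stress.

In the bundles, $(h_e)_{e\in E}$ is the first-order change of the log-odds under a unique variation $\dot\theta$. For each $e$ this variation is determined by the other rows, so its entries lie in $L_e$. Apply Lemma 5 to row $e$. In Nil it gives $h_e=0$. In $\widetilde{\mathrm{SL}}$ it gives $h_e=a_ec_e$ with $a_e$ constant, $\dot\rho_e=0$ and $-\beta\dot v_e=a_e$.

In the latter case every triangle of $E$ has stationary sides and hence stationary area. By (1), the $a_e$ sum to zero around it. Triangles generate the cycles of $E$, so $a_{ij}=a_j-a_i$. ∎

Conversely, moving node $i$ along its fibre shows that every stress in a bundle satisfies
$$\sum_j\omega_{ij}c_{ij}=0,\qquad\text{where }c_{ji}=-c_{ij}.\tag{7}$$
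So the exceptional vectors of Lemma 6 are annihilated by all stresses.

## S3 Proofs of the theorems

Let $\mathcal M'$ be a Thurston geometry, possibly equal to $\mathcal M$. Primes denote its objects. Define $\Theta'$ by $z_1'=o$ and the following further conditions.

- In a product or bundle, $z_2'$ lies over a fixed base geodesic through $o$.
- In constant curvature, $z_2'$ lies on a fixed geodesic through $o$, and $z_3'$ lies on a fixed totally geodesic surface containing it.

Then $\Theta'$ meets every congruence class and has dimension $m'=3N-\dim\operatorname{Isom}(\mathcal M')+k$.

An *alternative* is an analytic immersion $\psi:O\to\Theta'$, defined on a non-empty open set $O\subset\Theta^\circ$, such that $\Phi'\circ\psi=\Phi$ and $\psi(\theta)$ is never congruent to $\theta$.

**Lemma 7 (Reduction).** *Let $n\ge m$. If no alternative exists, then almost no $\theta$ shares its law with a non-congruent parameter in $\mathcal M'$.*

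*Proof.* The distance of a complete analytic Riemannian manifold is subanalytic (Tamm, 1981). Hence $\{(\theta,\theta'):\Phi(\theta)=\Phi'(\theta')\}$ is subanalytic, and is a countable union of analytic submanifolds (Bierstone and Milman, 1988). This remains true after removing the congruent pairs, which form a closed set because isometries act properly.

If the projection to $\Theta^\circ$ is not null, Sard's theorem gives a point at which the projection of one submanifold is a submersion. This yields an analytic local section $\psi$. Since $\Phi'$ is locally Lipschitz, $\ker d\psi\subset\ker J$, and $\ker J$ is generically zero. ∎

We shrink $O$ freely. If $\mathcal M'=\mathcal M$, then $\psi$ is a local diffeomorphism. After a half-turn if necessary, its image lies in $\Theta^\circ$, and all generic statements apply to the primed objects too.

**Lemma 8 (Six eikonal equations).** *Let $F$ be an analytic map from a neighbourhood of $x_0\in\mathcal M$ to $\mathcal M'$. Suppose that*
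$$d'(y_j',F(x))=\tau\,d(y_j,x)+\gamma$$
*for a family of pairs $(y_j,y_j')$ and constants $\tau>0$ and $\gamma$. Suppose that the functions $d(y_j,\cdot)$ are analytic at $x_0$, and that no non-zero quadratic form vanishes on all their differentials there. Then $\mathcal M'=\mathcal M$, $\tau=1$ and $\gamma=0$. Moreover, $F$ extends to an isometry taking each $y_j$ to $y_j'$.*

*Proof.* The differentials span the cotangent space and $d'$ is Lipschitz, so $F$ is a local diffeomorphism. The functions $d'(y_j',\cdot)$ are therefore smooth near $F(x_0)$, and have unit gradient.

Let $\mathsf g,\mathsf g'$ be the two metrics. The cometrics of $F^*\mathsf g'$ and $\tau^2\mathsf g$ agree on all the given differentials, and hence coincide near $x_0$. A local isometry between complete, simply connected analytic manifolds extends globally (Kobayashi and Nomizu, 1963, Chapter VI, Corollary 6.4). So $F$ extends to a homothety. Distinct Thurston geometries are not homothetic, and $\mathcal M$ has non-zero scalar curvature. Thus $\mathcal M'=\mathcal M$ and $\tau=1$, and we may take $F$ to be the identity.

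Now $d(y_j',\cdot)$ and $d(y_j,\cdot)$ have equal gradients near $x_0$. Therefore $y_j'=\exp_{y_j}(-\gamma u)$ for an open set of unit vectors $u$, and by analyticity for all of them. If $\gamma\ne0$, no geodesic from $y_j$ minimises beyond length $|\gamma|$. This is impossible, since $\mathcal M$ is not compact. So $\gamma=0$ and $y_j'=y_j$. ∎

Call $\psi$ *anchored* if $\alpha',\beta',z_1',\dots,z_{N-1}'$ do not depend on $z_N$. Six generic directions lie on no quadric cone. Lemma 8, applied to $z_N\mapsto z_N'$ with $\tau=\beta/\beta'$ and $\gamma=(\alpha'-\alpha)/\beta'$, therefore shows:
$$\text{for }N\ge7,\text{ there is no anchored alternative.}\tag{8}$$

**Lemma 9 (A spare node).** *If $N\ge7$ and $\binom{N-1}2\ge\max(m,m')-3$, there is no alternative.*

*Proof.* An alternative is an immersion, so $m'\ge m$. Thus either $m'=m$, or $m'=m+1$ and $\mathcal M'=\mathrm{Sol}$.

Let $\psi_-$ be $\psi$ followed by deletion of node $N$. By Proposition 1 for $N-1$ nodes and the Lipschitz property, $\ker d\psi_-$ lies in the three-dimensional space of motions of $z_N$. If $m'=m$, it equals that space by dimension.

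If $m'=m+1$ and the kernel is smaller somewhere, then $\psi_-$ is a submersion there. Proposition 1 for Sol then gives rank $m-2$ for the log-odds of the first $N-1$ nodes, whereas in $\mathcal M$ their rank is $m-3$. So in both cases $\psi$ is anchored, contrary to (8). ∎

*Proof of Theorem 2.* If $\mathcal M=\mathrm{Sol}$, then $m'<m$ and no alternative exists. In the other cases Lemma 9 applies. Lemma 7 completes the proof. ∎

*Proof of Theorem 1(1).* Suppose that $\psi$ is an alternative with $\mathcal M'=\mathcal M$. Lemma 9 leaves six cases:

- Nil or $\widetilde{\mathrm{SL}}$ with $(N,k)=(7,2)$, and Sol with $(N,k)=(7,1)$, where $n=m+2$;
- Sol with $(N,k)=(7,2)$, where $n=m+1$;
- Nil or $\widetilde{\mathrm{SL}}$ with $(N,k)=(6,0)$, where $n=m+1$.

**Step 1: the stress identity.** Regard the primed quantities as germs on $O$. Since $J=J'\,d\psi$, the two parameters have the same stresses. Applying $\delta$ to the common log-odds gives
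$$J\,\delta\theta-\beta\nu=J'\,\delta\theta'-\beta'\nu'.\tag{9}$$
Hence, for every stress $\omega$,
$$\beta\sum_e\omega_e\nu_e=\beta'\sum_e\omega_e\nu_e'.\tag{10}$$
Fix a dyad $f$, and let $\chi$ be a constant functional that kills $\nu_g'$ for all $g\ne f$. Then
$$\beta'\omega_fh_f'=\beta\sum_e\omega_eh_e\quad\text{for every stress }\omega.\tag{11}$$
Here $h_e=\chi(\nu_e)\in\mathcal H_e$, and $h_f'=\chi(\nu_f')$ can be any element of $\mathcal H_f'$.

**Step 2: the diagonal case.** Let $N=7$. Suppose that in every identity (11) we have $h_e=0$ for all $e\ne f$. We derive a contradiction.

The functionals used in (11) kill every $\beta\nu_e-\beta'\nu_e'$. As $f$ varies they span all constant functionals, so $\beta\nu=\beta'\nu'$. By (9), $J\,\delta\theta=J'\,\delta\theta'$. Both matrices have full column rank, so $\theta$ and $\theta'$ are algebraic over each other.

Let $X$ be a coordinate derivative in $z_7$. The entries of $X\theta'$ are algebraic over $\mathbb C(\theta')$, so they lie in every $L_e'$. For $e$ not containing node 7,
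$$0=X\eta_e=X\alpha'-(X\beta')\,d_e'-\beta'\,Xd_e'.$$
By Lemma 5, $X$ kills $\alpha'$, $\beta'$ and the primed relative position of $e$. So $\psi$ is anchored, contrary to (8).

**Step 3: the cases with $n=m+2$.** Restrict (11) to the stresses with $\omega_f=0$ and apply Lemma 6. In Nil and Sol we get $h_e=0$ for $e\neq f$, and Step 2 applies.

In $\widetilde{\mathrm{SL}}$, subtract the exceptional vector using (7). This leaves $\beta'h_f'\in\beta\,\mathcal H_f$ for every $h_f'\in\mathcal H_f'$. Apply this to $c_f'$ and $\lambda_f'$, and use $\lambda_f'^2+2c_f'^2=1$. It follows that $\tau=\beta/\beta'$ is a function of $c_f$ alone. Choosing $f$ away from node 7 shows that $\tau$ does not depend on $z_7$.

On the first six nodes we have $d_e'-\gamma=\tau d_e$, with $\gamma=(\alpha'-\alpha)/\beta'$. By Proposition 1 for six nodes and $k=1$, neither $\gamma$ nor $z_1',\dots,z_6'$ depends on $z_7$. So $\psi$ is anchored, contrary to (8).

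**Step 4: Sol with $(N,k)=(7,2)$.** There is one stress $\omega$ up to scale, and none of its entries is zero. Normalise it to have entries in the field $A$ from the proof of Lemma 4.

By (10) and Lemma 6, a constant functional that kills all the $\epsilon_{e,a}$ also kills all the $\epsilon_{e,a}'$. So the latter are combinations of the former. By (9), $\delta\theta'$ then lies in the span of $\delta A$. The same follows for the differentials of all derivatives of the $d_e'$, by (4). In particular, $\beta'$ and $\kappa_f'$ are algebraic over $A$, and hence over $\mathcal R$.

By Lemma 6, the identity (11) defines an injective linear map $h_f'\mapsto(h_e)$. Its two-dimensional image is invariant along loops that preserve $\omega$, $\beta'$ and $\kappa_f'$. By Lemma 2(2), the image is $\mathcal H_{\pi f}$ for a single dyad $\pi f$. In view of Step 2, it remains to prove that $\pi f=f$.

Divide the identities (11) for two independent choices of $h_f'$. This shows that $\kappa_f'$ is a function of $\kappa_{\pi f}$. Hence so is $\beta'\omega_f/(\beta\omega_{\pi f})$. For any $g\ne f$, the ratio
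$$\frac{\omega_f\,\omega_{\pi g}}{\omega_{\pi f}\,\omega_g}$$
is therefore independent of some node $l$ outside $\pi f\cup\pi g$. Choose three dyads $e_1,e_2,e_3$ at $l$, different from $f$ and $g$. Put $\tilde\omega_e=\omega_e/d_e$. By Lemma 2(1), the ratio $C=\tilde\omega_f\tilde\omega_{\pi g}/(\tilde\omega_{\pi f}\tilde\omega_g)$ is unchanged by the sign change of each $d_{e_a}$.

The vector $\tilde\omega$ annihilates the differential of $(d_e^2)_e$, the vector $(d_e^2)_e$, and the vector $(d_e)_e$. The first two conditions define a two-dimensional space $W_0$ over $\mathcal R$. Its coordinate functionals $\mathsf w_e\in W_0^*$ are non-zero and pairwise non-proportional, by the symmetry argument in the proof of Proposition 1. The third condition gives, up to a common factor,
$$\tilde\omega_e=\sum_{e'}\det(\mathsf w_e,\mathsf w_{e'})\,d_{e'} .$$
In the equation $\tilde\omega_f\tilde\omega_{\pi g}=C\,\tilde\omega_{\pi f}\tilde\omega_g$, take the part that is odd in both $d_{e_a}$ and $d_{e_b}$, for $a\neq b$. It says that the polar form of
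$$y\mapsto\det(\mathsf w_f,y)\det(\mathsf w_{\pi g},y)-C\det(\mathsf w_{\pi f},y)\det(\mathsf w_g,y)$$
vanishes at $(\mathsf w_{e_a},\mathsf w_{e_b})$. The three products $\mathsf w_{e_a}\mathsf w_{e_b}$ form a basis of the symmetric square of the plane, so this quadratic form is zero. Comparing linear factors gives $\{f,\pi g\}=\{\pi f,g\}$. Since $f\neq g$, we get $\pi f=f$.

**Step 5: six nodes and known link.** Now $d_e'=d_e$. We claim that each $s_f'$ depends only on the two nodes of $f$.

Let $\Lambda$ be the $\mathbb Q$-span, modulo constants, of the $\mathrm is_e$ and, in $\widetilde{\mathrm{SL}}$, the $\ell_e$. Let $\chi_0$ be any $\mathbb Q$-valued linear functional on germs modulo constants that vanishes on $\Lambda$. By Lemma 3, the assignment $\vartheta(y)\mapsto\chi_0(y)$ extends to a constant functional. Apply it to (10), using (5), and then apply Lemma 6 to the primed side. Since $\chi_0$ is arbitrary, we conclude:

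- in Nil, every $\mathrm is_f'$ lies in $\Lambda$;
- in $\widetilde{\mathrm{SL}}$, every $\ell_f'$ and every triangle sum $\mathrm i(s_{ij}'+s_{jl}'+s_{li}')$ lies in $\Lambda$.

*Nil.* Write $s_f'=\sum_eC_{fe}s_e+C_f$ with constant coefficients. Let $A_0$ be the field generated by the base coordinates and all $\rho_e,b_e,c_e$. By Lemma 5, the $c_e$ are algebraically independent over $\mathbb C(\theta)$. Hence the five differences $\zeta_j-\zeta_1$ are algebraically independent over $A_0$.

The matrix $J$ has entries in $A_0$, so we may take the stress in $A_0^{15}$. None of its entries is zero. By (6), $d_{ij}$ is a polynomial of degree one over $A_0$ in these differences, with linear part $2c_{ij}(\zeta_j-\zeta_i)/(1+c_{ij}^2)$. The $s_e=c_ed_e$ and the $s_f'$ are then polynomials of degree at most one.

The primed version of (7) reads $\sum_j\omega_{ij}s_{ij}'/d_{ij}=0$. The denominators are pairwise non-proportional, so each divides its numerator. Thus $s_f'\in A_0d_f$. For a node $l\notin f$, the coefficient of $\zeta_l$ in $s_f'$ must therefore vanish:
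$$\sum_{e\ni l}\pm\,C_{fe}\,\frac{2c_e^2}{1+c_e^2}=0 .$$
Algebraic independence gives $C_{fe}=0$ for all $e\ni l$. Hence $s_f'=C_{ff}s_f+C_f$.

*$\widetilde{\mathrm{SL}}$.* By Lemma 5, the thirty functions $\ell_e,s_e$ are algebraically independent. In their polynomial ring, the $\ell_f'$ and the triangle sums of $s'$ have degree at most one. Also
$$2s_f'^2=P_f:=\ell_f^2+2s_f^2-\ell_f'^2 .$$
Suppose that $P_f$ is not a square, and take a triangle containing $f$. The sum of its three square roots is a polynomial, so another side $g$ has $P_g$ in the same square class as $P_f$. Non-square polynomials of degree at most two are square-free, so $P_g=aP_f$ for a constant $a\ne0$. Then
$$(\ell_g^2+2s_g^2)-a(\ell_f^2+2s_f^2)=\ell_g'^2-a\ell_f'^2 .$$
The left side is an irreducible quadratic form of rank four. The right side is a product of two polynomials of degree at most one. This is a contradiction, so $s_f'$ is a polynomial. Unique factorisation in
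$$(\ell_f+\mathrm i\sqrt2\,s_f)(\ell_f-\mathrm i\sqrt2\,s_f)=(\ell_f'+\mathrm i\sqrt2\,s_f')(\ell_f'-\mathrm i\sqrt2\,s_f')$$
shows that $s_f'$ is a linear combination of $\ell_f$ and $s_f$. This proves the claim.

The length $d_f'$ and the vertical speed $s_f'/d_f'$ of a geodesic determine the relative position of its endpoints. So the primed relative position of $f$ depends only on the two nodes of $f$.

Fix $z_1$ and $z_2$. Then $z_1'$ and $z_2'$ are fixed. Each other $z_j'$ is locally determined by its positions relative to these two, so $z_j'=F_j(z_j)$. Apply Lemma 8 to $F_6$, taking as the $y_j$ the points $z_1,\dots,z_5$ and a second generic position of $z_5$. It shows that $Z'$ is congruent to $Z$, a contradiction.

No alternative exists in any of the six cases, and Lemma 7 proves part 1. ∎

*Proof of Theorem 1(2) and (3).* If $n<m$, the fibre of $\Phi$ through almost every point has positive dimension, while almost every congruence class in $\Theta$ is finite. This proves part 3.

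**Sol with $(N,k)=(6,0)$.** We use the degree argument of Hendrickson (1992) and Gortler et al. (2010). The map $\Phi:\Theta\cong\mathbb R^{15}\to\mathbb R^{15}$ is proper, locally Lipschitz and $D_4$-invariant. The points with non-trivial stabiliser lie in finitely many linear subspaces of dimension at most ten. Their image is closed and has Hausdorff dimension at most ten, so its complement $Y$ is connected.

The induced map $\Phi^{-1}(Y)/D_4\to Y$ is a proper map between 15-manifolds. It is not onto, because the log-odds are at most $\alpha$. Its degree modulo two is therefore zero. By Proposition 1, for almost every $\theta$ the fibre through $\theta$ consists of regular points of $\Theta^\circ$. Such a fibre contains an even number of congruence classes, and so at least two.

**The bundles with $(N,k)=(6,1)$.** Let $z_i=\exp_o(\varepsilon u_i)$ with $u_1=0$. Up to rotation about the fibre, the vectors $u_i$ are locally described by their Euclidean shape $\sigma$, which has twelve parameters, and by the vertical direction $\mathbf n\in S^2$ relative to that shape.

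The distance vector is $|\varepsilon|D_\varepsilon(\sigma,\mathbf n)$, where $D_\varepsilon$ is jointly analytic, including at $\varepsilon=0$. The expansion in normal coordinates (PR, Section 4.7) gives $D_\varepsilon=D_0(\sigma)+\varepsilon^2\mathsf r+O(\varepsilon^3)$. Here $D_0$ is the vector of Euclidean distances, and
$$\mathsf r_{ij}=\frac{(1-K)\,(\mathbf n\cdot u_i\times u_j)^2-\frac14|u_i\times u_j|^2}{6\,|u_i-u_j|}.$$

Take $\sigma_0$ to be the regular octahedron with vertices $\pm\mathbf f_1,\pm\mathbf f_2,\pm\mathbf f_3$, where the $\mathbf f_a$ are orthonormal, translated so that $u_1=0$. The differential of $D_0$ has rank twelve there.

For $a_1+a_2+a_3=0$, giving weight $a_j$ to the vertices $\pm\mathbf f_j$ defines an affine dependence $(\mathsf a_i)$. It yields the Euclidean stress $\omega_{ij}=\mathsf a_i\mathsf a_j|u_i-u_j|$. This stress is linear in $\mu=(a_2a_3,a_3a_1,a_1a_2)$, and these vectors $\mu$ span $\mathbb R^3$. So $\mu$ parametrises all three dimensions of Euclidean stresses. Direct summation, and the Cauchy–Binet formula applied to $\sum\mathsf a_iu_iu_i^{\mathsf T}=2\operatorname{diag}(a_1,a_2,a_3)$, give
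$$\sum\omega_{ij}=4(\sqrt2-1)\sum_a\mu_a,\qquad\sum\omega_{ij}\mathsf r_{ij}=\text{const}+\tfrac23(1-K)\sum_a\mu_an_a^2,\tag{12}$$
where the constant does not depend on $\mathbf n$.

By the first formula, $(\sigma,\gamma)\mapsto D_0(\sigma)+\gamma\mathbf 1$ is an immersion at $(\sigma_0,0)$. Choose local analytic coordinates $(y_1,y_2)\in\mathbb R^{13}\times\mathbb R^2$ on $\mathbb R^{15}$ in which it becomes $(\sigma,\gamma)\mapsto((\sigma,\gamma),0)$. Then
$$G_\varepsilon(\sigma,\gamma,\mathbf n)=\big(y_1(D_\varepsilon+\gamma\mathbf 1),\ \varepsilon^{-2}y_2(D_\varepsilon+\gamma\mathbf 1)\big)$$
extends analytically to $\varepsilon=0$, with $G_0=((\sigma,\gamma),\,dy_2\cdot\mathsf r)$.

At $(\sigma_0,0)$ the rows of $dy_2$ span the stresses with $\sum\mu_a=0$. By (12), the second component of $G_0$ is then an invertible affine function of $(n_1^2-n_2^2,\,n_2^2-n_3^2)$. This map has rank two on $S^2$ where $n_1n_2n_3\ne0$. So $G_0$ is a local diffeomorphism at such a point.

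For small $\varepsilon>0$, the inverse function theorem now shows that every $(\sigma,0,\mathbf n)$ near this point has a nearby partner $(\sigma',\gamma,\mathbf n')$ with
$$D_{-\varepsilon}(\sigma',\mathbf n')+\gamma\mathbf 1=D_\varepsilon(\sigma,\mathbf n).$$
The configurations $\exp_o(\varepsilon u_i)$ and $\exp_o(-\varepsilon u_i')$ therefore give the same law, with $\alpha'=\alpha-\beta\varepsilon\gamma$. An isometry between them would fix $o$, and its differential would send each $u_i$ to $-u_i'$. Since $u_i'$ is close to $u_i$, it would reverse orientation, which no isometry of a twisted bundle does. These parameters form the required open set. ∎
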